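# Short Epochs Stay Safe: A Simpler Proof of the Limit of Safe Memory Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A stored reasoning shortcut must earn trust again whenever its facts change. Zhou, Rong, Lin and Zhang (2026) proved that this forces every $\delta$-safe memory to leave a share $(1-\varepsilon_\delta)F_\pi(\Theta)$ of its queries uncovered, and that a restarted sequential test matches the bound. We give a simpler proof. The quantity $F_\pi(\Theta)$ is exactly the demand-weighted probability that the time between two changes is short, and a safe policy remains safe when we condition on that event. Chebyshev's inequality at a fixed time then replaces the original analysis of stopped likelihood ratios. The proof covers the same policies, holds almost surely and uniformly in all rates, and improves $\varepsilon_\delta$ from $O(\sqrt{\ln L/L})$ to an explicit $O(1/\sqrt L)$, where $L=\ln(1/\delta)$. We also derive their companion theorem, the phase diagram of memory counters, from a single two-sided bound.

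## 1 Introduction

**Trust takes time, and facts do not wait.** An agent can replace a long derivation by a stored one-step answer. It must first check that answer on audited queries, and any change of the underlying facts makes it start again. Zhou et al. (2026, Theorem 3) determine how much reuse survives. Their lower bound allows arbitrary policies, which may randomize, remember the whole past, act between audits and try any number of candidates.

**The hard part is a relative error.** A direct change of measure bounds the probability of early trust up to an additive error. For a popular query type, however, the uncovered share can be far smaller than that error. The original proof gets a relative error by counting the queries served between the moment of trust and a chosen audit. It changes measure at a stopping time and treats low and high evidence separately.

**Short epochs stay safe.** We get the relative error by conditioning. Call the interval between two changes an *epoch*. A policy cannot foresee the next change, so ending an epoch earlier cannot add a wrong decision to it. Conditioning on a short epoch therefore preserves the risk bound $\delta$, however rare short epochs are. What remains is a fixed-horizon testing problem with too little data.

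**Contributions and what is new.** (1) *A simpler proof of the main theorem*, the limit of safe reuse, with a smaller and explicit error term (Theorem 1). The new step is the conditioning just described. (2) *A unified proof of the companion theorem* on counters (Theorem 2), in which one inequality gives the false-alarm time and all three delay regimes. Both theorems are due to Zhou et al. The appendices give complete proofs and use none of their lemmas.

## 2 Reuse as a test against a deadline

**Model.** We use the model of Zhou et al. Each query belongs to a *template* $i$. A *candidate* is a one-step procedure for a template, and its *reliability* is its probability of answering correctly. To *fold* a candidate is to begin serving its answers. Fix $0<r_0<r_1\le1$, and call a candidate *bad* if its reliability is at most $r_0$.

- **(A1) Demand.** The templates receive independent Poisson streams of queries, with rates $\pi_i>0$ summing to $1$.
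- **(A2) Audits.** An independent coin selects each query for audit with probability $p>0$. After the query is answered, the audit reports success or failure for one candidate of the policy's choice. Audits are the only evidence about correctness.
- **(A3) Changes.** Each template has an independent Poisson stream of changes of rate $\nu>0$, announced or not. The changes cut time into epochs, closed on the left. A candidate from a past epoch provides no coverage.
- **(A4) Outcomes.** In an epoch of reliability $r$, the audited outcomes are i.i.d. Bernoulli$(r)$ regardless of the candidates chosen. They are independent of all other random inputs: arrivals, audit coins, changes, outcomes of other epochs and templates, and the policy's own coins.
- **(A5) Policies.** A decision at time $t$ is a function of the outcomes revealed before $t$ and the other inputs up to $t$.

**Coverage.** A query is *covered* if it is answered in one step by a valid candidate folded earlier in the same epoch. As in the original proof, the fold must precede the query's arrival. Let $M_t$ be the fraction of the queries up to time $t$ that are not covered.

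**Definition 1 ($\delta$-safety).** A policy is *$\delta$-safe* if, in each epoch, it folds a currently bad candidate with probability at most $\delta$. This must hold given any history before the epoch and under any outcome law during it.

**The restarted test.** For $\delta\in(0,1)$ put $L=\ln(1/\delta)$. The log-likelihood ratio of one outcome is
$$
Z=\ln\frac{r_1}{r_0}\ \text{ on a success},\qquad Z=\ln\frac{1-r_1}{1-r_0}\ \text{ on a failure}.
$$
Write
$$
\mathrm{KL}=\mathbb E_{r_1}Z,\qquad v=\frac{\mathbb E_{r_1}Z^2}{\mathrm{KL}},\qquad a=\ln\frac{r_1}{r_0}.
$$
The *restarted sequential probability ratio test* (SPRT) takes one fresh candidate in each epoch and adds up $Z$ over that epoch's audits. It folds when the sum reaches $L$ and serves the candidate until the next change.

## 3 The price of safety is the chance of a short epoch

**Theorem 1 (Limit of safe reuse).** *Define*
$$
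\Theta=\frac{\nu L}{p\,\mathrm{KL}},\qquad
F_\pi(\Theta)=\sum_i\pi_i\bigl(1-e^{-\Theta/\pi_i}\bigr),\qquad
\varepsilon_\delta=\frac{2+2\sqrt v}{\sqrt L},
$$
*and let every epoch have reliability $r_1$.*

*(i) Every $\delta$-safe policy satisfies, almost surely,*
$$
\liminf_{t\to\infty}M_t\ \ge\ (1-\varepsilon_\delta)\,F_\pi(\Theta).
$$

*(ii) If changes are announced, the restarted SPRT is $\delta$-safe and, almost surely,*
$$
\lim_{t\to\infty}M_t\ \le\ (1+a/L)\,F_\pi(\Theta).
$$

*When it applies:* under (A1)–(A5), for all $\pi,\nu,p,\delta$. Part (i) allows any number of candidates, with or without announcements.

Both error terms depend only on $\delta,r_0,r_1$. With announced changes, the optimal uncovered share is therefore $(1+o(1))F_\pi(\Theta)$ as $\delta\to0$, uniformly in $\pi,\nu,p$.

**Why $F_\pi(\Theta)$ appears exactly.** Template $i$ collects evidence at the mean rate $p\pi_i\mathrm{KL}$. Call an epoch *short* if its length times this rate is at most $L$. An epoch is short with probability exactly $1-e^{-\Theta/\pi_i}$, and a safe policy folds in a short epoch with probability at most $\varepsilon_\delta$ (Lemma 3). Queries and changes are both Poisson, so the share of queries that find no fold equals the share of epochs that end without one (Lemma 4). This gives (i). Table 1 compares the two proofs.

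| Task | Zhou et al. (2026) | This proof |
|---|---|---|
| Quantity bounded | Number of queries between the first fold and the $n$-th audit | Probability of a fold |
| Relative error | Strong Markov property at the fold time | Monotonicity in the epoch length |
| Change of measure | Wald's likelihood-ratio identity at a stopping time | Sum over strings of fixed length |
| Concentration | Azuma's maximal inequality | Chebyshev's inequality |
| Reaching $1-e^{-\Theta/\pi_i}$ | Mecke formula, rounding, geometric-to-exponential comparison | Exact probability of a short epoch |
| Long-run average | $L^2$ martingale law and renewal–reward | Strong law for bounded martingale differences |

*Table 1: Conditioning removes the sequential analysis from the lower bound.*

## 4 One function gives all three counter regimes

The companion theorem concerns retiring a memory. Outcomes $Y_n$ are independent, with law $P_0$ before a change and $P_1$ after it. A *clipped counter* uses a bounded score $f$ with $\mathbb E_0f<0<P_0(f>0)$ and runs
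$$
S_0=0,\qquad S_n=\max\{0,\,S_{n-1}+f(Y_n)\},\qquad \tau_h=\inf\{n:S_n\ge h\},
$$
where $h>0$. Its mean time to a false alarm is $A=\mathbb E_0\tau_h$. The recursion is monotone in its starting point, so the worst state at a change is $0$. The worst-case delay of Lorden (1971) is therefore $D=\mathbb E_1\tau_h$.

Let $\theta_j$ be the positive root of $\mathbb E_je^{\theta f}=1$ when there is one. Put $\mu_1=\mathbb E_1f$, $\sigma_1^2=\mathrm{Var}_1f$ and $\tilde P_0=e^{\theta_0f}P_0$.

**Theorem 2 (Phase diagram).** *Suppose $P_1(f>0)>0$. As $A\to\infty$,*
$$
\begin{aligned}
D&=\frac{\ln A}{\theta_0\mu_1}+O(1) &&\text{if }\mu_1>0,\\
D&=\frac{(\ln A)^2}{(\theta_0\sigma_1)^2}+O(\ln A) &&\text{if }\mu_1=0,\\
D&\asymp A^{\gamma},\quad\gamma=\theta_1/\theta_0, &&\text{if }\mu_1<0.
\end{aligned}
$$
*In the last case, $\gamma<1$ exactly when $\mathbb E_1e^{\theta_0f}>1$. This holds for binary outcomes if failures score higher than successes and the failure rate rises. In the first case, if $\mathrm{KL}(P_1\|P_0)<\infty$, the efficiency against Lorden's benchmark $\ln A/\mathrm{KL}(P_1\|P_0)$ is*
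$$
\frac{\theta_0\mu_1}{\mathrm{KL}(P_1\|P_0)}=1-\frac{\mathrm{KL}(P_1\|\tilde P_0)}{\mathrm{KL}(P_1\|P_0)}\le1,
$$
*and it equals $1$ exactly when $f$ is proportional to $\ln(dP_1/dP_0)$.*

*When it applies:* to every clipped counter that can rise after the change. If $P_1(f>0)=0$, then $D=\infty$.

**Why one function suffices.** There is an explicit function $V$ whose mean grows by exactly $1$ per step of the unclipped walk. Clipping can only lower $V$, and it can only raise a translate of $V$. The mean run length is thus trapped between $V(h)$ and $V(h+2\|f\|_\infty)$ (Lemma 5). The three regimes correspond to linear, quadratic and exponential growth of $V$.

## 5 Related work and what is new

*The limit.* The only earlier proof of the full theorem that we know is that of Zhou et al. (2026). They also explain $F_\pi(\Theta)$ informally through the age of an epoch. Our part (ii) keeps their route through the results of Ville, Wald and Jensen, applied to the fold time in place of the audit count. Their Lemma 13 gives a short lower bound by Hölder's inequality, for certifiers that stop on the audited outcomes. It is stated through the root of a moment equation. To reach Theorem 1 from it, one must still pass to general policies, estimate that root uniformly in the rates and average over epochs.

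*Tests with deadlines.* Zhang, Moustakides and Poor (2016) find Bayes-optimal tests under a geometric deadline. Clerico et al. (2026) bound exponentially discounted power through Rényi divergences. Their level constraint limits the probability of ever rejecting, which is more restrictive than Definition 1. Bonacorsi (2026) studies certification before a deadline in a Gaussian model, using an information clock and a fixed-horizon Neyman–Pearson bound. Our addition is to condition on a short deadline at no cost in level.

*Classical tools.* Thresholding a likelihood ratio and applying Chebyshev's inequality is the strong-converse method of Wolfowitz (1957). Lemma 4 is an instance of "Poisson arrivals see time averages", with the usual martingale proof (Wolff, 1982; Melamed and Whitt, 1990).

*Counters.* A clipped counter is the CUSUM of Page (1954). The function $V$ is the classical approximation to its run length (Reynolds, 1975; Khan, 1978), which Siegmund (1985) corrects by shifting the threshold. Kennedy (1976) studies CUSUM through martingales, and Zhou et al. use the quadratic $V$ for their zero-drift lower bound. We claim no priority for Lemma 5. Its role here is to replace their Page cycles, Lundberg bounds and ladder duality.

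## 6 Conclusion

A safe policy stays safe on short epochs, and short epochs hold too little evidence for it to fold. Their probability, weighted by demand, is $F_\pi(\Theta)$. The limit of safe reuse thus follows from a fixed-horizon testing bound.

## Limitations

We keep the original model, including Poisson changes and evidence from audits only. Like the original, Theorem 1(i) is a statement about small $\delta$, and at $\delta=0.05$ our bound is vacuous. We do not claim that the order $1/\sqrt L$ is optimal.

## A Proofs for Section 3

**Standard facts.** Besides the inequalities of Chebyshev and Jensen and optional stopping at bounded times, we use two facts.

- *Strong law.* Uniformly bounded martingale differences $d_n$ satisfy $\sum_{n\le N}d_n=o(N)$ almost surely (Hall and Heyde, 1980, Theorem 2.18).
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$ (Ville, 1939).

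**One epoch.** Fix a template $i$ and an epoch, and condition on the history before the epoch. Write $\mathbb P_j$ for the law in which this epoch has reliability $r_j$. All other inputs have the same law under $\mathbb P_0$ and $\mathbb P_1$.

Measure time from the start of the epoch and multiply it by $p\pi_i\mathrm{KL}$. On this clock, audits arrive at rate $1/\mathrm{KL}$. The epoch length $\ell$ is independent of the other inputs, with distribution function
$$
G(s)=1-e^{-s\Theta/(\pi_iL)}.
$$
This function is concave, with $G(0)=0$ and $G(L)=1-e^{-\Theta/\pi_i}$. Let "fold" denote the event that the epoch contains a fold for template $i$.

**Lemma 3 (Short epochs rarely contain a fold).** *Every $\delta$-safe policy has $\mathbb P_1(\mathrm{fold}\mid\ell\le L)\le\varepsilon_\delta$.*

*Proof.* Let $\phi_j(s)=\mathbb P_j(\mathrm{fold}\mid\ell=s)$.

*Short epochs stay safe.* Postpone the end of the epoch and hold all other inputs fixed. By (A5), the decisions before the old end are unchanged, so no fold is lost. Hence $\phi_0$ is nondecreasing. Under $\mathbb P_0$ every candidate is bad, so
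$$
\mathbb E[\phi_0(\ell)\mid\ell\le L]\ \le\ \mathbb E\,\phi_0(\ell)\ \le\ \delta. \tag{1}
$$

*A fixed length.* Given $\ell=s\le L$, let $W$ be the sum of $Z$ over all audits of the epoch, and put $c=L-\sqrt L$. Once the other inputs are fixed, so is the number $k$ of audits, and "fold" is a set of outcome strings in $\{0,1\}^k$. A string with $W\le c$ is at most $e^c$ times as likely under $\mathbb P_1$ as under $\mathbb P_0$. Summing over strings and averaging over the other inputs gives
$$
\phi_1(s)\le e^c\phi_0(s)+\mathbb P_1(W>c\mid\ell=s).
$$
Under $\mathbb P_1$, the variable $W$ is a sum of a Poisson$(s/\mathrm{KL})$ number of independent copies of $Z$. It has mean $s$ and variance $vs\le vL$. By Chebyshev's inequality,
$$
\phi_1(s)\le e^c\phi_0(s)+g(s), \tag{2}
$$
where $g(s)=\min\{1,\,vL/(c-s)^2\}$ for $s<c$ and $g(s)=1$ for $s\ge c$.

*Averaging.* Concavity gives $G(s)/G(L)\ge s/L$ on $[0,L]$. So, given $\ell\le L$, the length $\ell$ is stochastically smaller than a uniform point of $[0,L]$. Since $g$ is nonnegative and nondecreasing,
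$$
\mathbb E[g(\ell)\mid\ell\le L]\le\frac1L\int_{-\infty}^Lg(s)\,ds=\frac{2\sqrt{vL}+\sqrt L}{L}.
$$
Average (2) given $\ell\le L$ and use (1):
$$
\mathbb P_1(\mathrm{fold}\mid\ell\le L)\le e^{-\sqrt L}+\frac{1+2\sqrt v}{\sqrt L}\le\varepsilon_\delta .\qquad\square
$$

Call a query *early* if no fold for its template precedes it in its epoch. Early queries are never covered. Under the restarted SPRT, all other queries are covered.

**Lemma 4 (Queries see what changes see).** *Suppose that each epoch of each template $i$, given the history before it, contains no fold with probability at least $u_i$. Then the share of early queries has $\liminf$ at least $\sum_i\pi_iu_i$ almost surely. The same holds with "at most" in both places and $\limsup$ in place of $\liminf$.*

*Proof.* List the queries and changes of template $i$ together in time order. Let $C_n$ indicate that the $n$-th event is a change. Let $X_n$ indicate that, just before this event, the running epoch has had no fold. The time of the event and everything strictly before it determine $X_n$. Given this information, $C_n$ is Bernoulli with mean $\beta=\nu/(\nu+\pi_i)\in(0,1)$. The strong law gives
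$$
\sum_{n\le N}(C_n-\beta)=o(N),\qquad\sum_{n\le N}X_n(C_n-\beta)=o(N).
$$
Hence both ratios
$$
\frac{\sum_{n\le N}X_nC_n}{\sum_{n\le N}C_n}
\qquad\text{and}\qquad
\frac{\sum_{n\le N}X_n(1-C_n)}{\sum_{n\le N}(1-C_n)}
$$
equal $\frac1N\sum_{n\le N}X_n+o(1)$. The second is the share of early queries within template $i$. The first is the share of its completed epochs with no fold. By the strong law again, this differs by $o(1)$ from the average of the conditional no-fold probabilities of those epochs. So the bound $u_i$ holds for template $i$, in either direction.

Finally, take a finite set $I$ of templates. Each $i\in I$ receives a limiting share $\pi_i$ of all queries, and the remaining templates together receive $1-\sum_{i\in I}\pi_i$. Sum over $I$ and let $I$ exhaust the templates. $\square$

**Proof of Theorem 1(i).** By Lemma 3, in every epoch and after every history,
$$
\mathbb P_1(\text{no fold})\ge(1-\varepsilon_\delta)\,\mathbb P(\ell\le L)=(1-\varepsilon_\delta)\bigl(1-e^{-\Theta/\pi_i}\bigr).
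$$
Apply Lemma 4. $\square$

**Proof of Theorem 1(ii).** Let $\Lambda_n$ be the sum of $Z$ over the first $n$ audits, continued as if the epoch never ended.

*Safety.* If the candidate is bad, each outcome has conditional success probability $r\le r_0$. The conditional mean of $e^Z$ is then
$$
r\,\frac{r_1}{r_0}+(1-r)\,\frac{1-r_1}{1-r_0}\le1,
$$
because the left side increases in $r$ and equals $1$ at $r_0$. So $e^{\Lambda_n}$ is a nonnegative supermartingale, and Ville's inequality bounds the probability of a fold by $\delta$.

*Coverage.* Work under $\mathbb P_1$. Let $N$ be the first $n$ with $\Lambda_n\ge L$, and let $T$ be the time of the $N$-th audit. Since $Z\le a$, optional stopping gives Wald's bound
$$
\mathrm{KL}\cdot\mathbb E(N\wedge n)=\mathbb E\Lambda_{N\wedge n}\le L+a\qquad\text{for all }n.
$$
The gaps between audits have mean $\mathrm{KL}$ and are independent of $N$, so $\mathbb ET=\mathrm{KL}\cdot\mathbb EN\le L+a$. Also $T$ is independent of $\ell$. Using the concavity of $G$ twice,
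$$
\mathbb P_1(\text{no fold})=\mathbb E\,G(T)\le G(L+a)\le(1+a/L)\,G(L).
$$
The left side is the same for every epoch of template $i$ and every history. Both directions of Lemma 4 therefore apply with $u_i$ equal to this number. So $M_t$ converges almost surely, to a limit at most $(1+a/L)F_\pi(\Theta)$. $\square$

## B Proofs for Section 4

**Setting.** Let the scores be i.i.d. copies of a variable $X$ with mean $\mu$, with $|X|\le b$ and $\mathbb P(X>0)>0$. Define
$$
V(x)=
\begin{cases}
x/\mu & \text{if }X\ge0\text{ almost surely},\\[2pt]
x^2/\mathbb EX^2 & \text{if }\mu=0,\\[2pt]
\dfrac{e^{\theta x}-1-\theta x}{-\theta\mu} & \text{otherwise}.
\end{cases}
$$
In the last case, $\theta$ is the nonzero root of $\mathbb Ee^{\theta X}=1$. It exists, is unique and satisfies $\theta\mu<0$. Indeed, $\theta\mapsto\mathbb Ee^{\theta X}$ is strictly convex, tends to infinity in both directions, and has value $1$ and slope $\mu$ at $0$.

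**Lemma 5 (Two-sided run-length bound).** *For every $h>0$, $\;V(h)\le\mathbb E\tau_h\le V(h+2b)$.*

*Proof.* In each case $V(0)=0$, $V$ increases on $[0,\infty)$, and substitution gives
$$
\mathbb EV(x+X)=V(x)+1\qquad\text{for all real }x.
$$
A clip moves the walk from some $y\in[-b,0)$ to $0$. This never happens in the first case. In the other two, $V\ge0$ everywhere, so $V(0)\le V(y)$. Also $V(b)\ge V(y+b)$, since $0\le y+b<b$. Hence $V(S_n)-n$ is a supermartingale and $V(S_n+b)-n$ is a submartingale.

Stop both at $\tau_h\wedge n$, where the counter is below $h+b$:
$$
\mathbb EV(S_{\tau_h\wedge n})\le\mathbb E(\tau_h\wedge n)\le\mathbb EV(S_{\tau_h\wedge n}+b)\le V(h+2b).
$$
Letting $n\to\infty$ gives the upper bound, so $\tau_h<\infty$ almost surely. Bounded convergence and $S_{\tau_h}\ge h$ then give the lower bound. $\square$

**Proof of Theorem 2.** *Run lengths.* Under $P_0$, Lemma 5 shows that $A\to\infty$ exactly when $h\to\infty$, and that $A\asymp e^{\theta_0h}$. Thus $h=\ln A/\theta_0+O(1)$. Now apply the lemma under $P_1$.

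- If $\mu_1>0$, then either $V(x)=x/\mu_1$ or $\theta<0$. In both cases $V(x)=x/\mu_1+O(1)$ for $x\ge0$, so $D=h/\mu_1+O(1)$.
- If $\mu_1=0$, then $D=h^2/\sigma_1^2+O(h)$.
- If $\mu_1<0$, then $\theta=\theta_1>0$ and $D\asymp e^{\theta_1h}$.

Substituting for $h$ gives the three formulas.

*The exponent.* The strictly convex function $\theta\mapsto\mathbb E_1e^{\theta f}$ equals $1$ at $0$ and at $\theta_1$. It therefore exceeds $1$ at $\theta_0>0$ exactly when $\theta_0>\theta_1$. For binary outcomes with failures scored higher, $\mathbb Ee^{\theta_0f}$ increases strictly with the failure rate and equals $1$ under $P_0$.

*Efficiency.* Since $\ln(d\tilde P_0/dP_0)=\theta_0f$, taking expectations under $P_1$ gives, as in Zhou et al.,
$$
\theta_0\mu_1=\mathrm{KL}(P_1\|P_0)-\mathrm{KL}(P_1\|\tilde P_0).
$$
This is the stated identity. The efficiency is $1$ exactly when $P_1=\tilde P_0$, that is, when $\ln(dP_1/dP_0)=\theta_0f$. Conversely, suppose $\ln(dP_1/dP_0)=\kappa f$ for some constant $\kappa$. Then $\mathbb E_0e^{\kappa f}=1$, and $\kappa\ne0$ because $P_1\ne P_0$. Hence $\kappa=\theta_0$. $\square$
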